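# On-Line Sampling Methods for Exact Association Rule Mining in Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for association rules are traditionally compared by the number of times they scan the database. Sampling saves scans, but it cannot classify the itemsets that lie close to the support threshold, and there may be exponentially many of those. In this paper we determine how much memory is needed to find the frequent itemsets *exactly* in a given number of scans. Let $M$ bound the number of items and the number of frequent itemsets. We give an on-line sampling algorithm that reads each transaction once, in random order, and returns all frequent itemsets with their exact supports. It uses $M^{\frac12\log_2\log_2M+O(1)}$ bits, up to a factor polylogarithmic in the size of the database. We prove that this exponent is optimal, including the constant $1/2$. For every fixed number $p$ of scans, the optimal exponent is asymptotic to $(\log_2\log_2M)/(2p)$ in random order and to $(\log_2M)^{1/p}$ in arbitrary order. In either order, $\Theta(\log\log M)$ scans are necessary and sufficient for memory polynomial in $M$.

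## 1 Introduction

Association rule mining [1] asks for all rules of sufficient support and confidence in a database of transactions. The rules can be read off from the frequent itemsets and their supports. The database is usually far larger than main memory, while the list of frequent itemsets is not. One therefore wants an algorithm that makes very few scans and whose memory is governed by the size of its output.

The classical algorithms achieve one of these goals at a time. Apriori [2, 17] has memory polynomial in the number of items and the size of the output, but it makes one scan per itemset size. Levels can be combined at the price of more candidates, which Geerts, Goethals and Van den Bussche bounded tightly [9]. Partition [21], Toivonen's algorithm [22] and CARMA [12] make at most two scans, and DIC [4] starts new candidates in the middle of a scan, but their candidates can be exponentially more numerous than the frequent itemsets. FP-growth [11] makes two scans and may store essentially the whole database.

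Domingo, Gavaldà and Watanabe [8] proposed to draw random transactions one at a time and to classify each itemset as soon as the evidence allows. They left open how such on-line sampling is best combined with Apriori. Their guarantee excludes a band of frequencies below the threshold, and the itemsets in that band must be checked afterwards against the database. Such a band remains in later progressive samplers [20], in streaming algorithms [16], and in the sketching problems for which sampling is known to be essentially optimal [14].

The following example shows the difficulty. Let there be $n$ items and $N$ transactions, and let $\sigma$ be the threshold. Suppose that $\lceil\sigma N\rceil-1$ transactions contain all items and that the others are empty. Only the empty itemset is frequent. Yet the other $2^n-1$ itemsets are within $1/N$ of the threshold, and any useful lowering of the threshold makes all of them candidates. The example also suggests a remedy, since one counter serves all these itemsets. We show that in every database the itemsets near the threshold fall into a few groups, each of which can share one counter except on a small fraction of the transactions. These exceptional transactions form a smaller mining problem, which we solve recursively *during the same scan*.

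In this paper we use this idea to obtain exact mining from on-line sampling, and we prove that the resulting memory bound has the best possible exponent. Logarithms are binary. Suppose that there are at most $M$ items, at most $M$ frequent itemsets and at most $2^M$ transactions. Our main result, Theorem 6.1, says that for fixed $p$ the least memory for exact mining in $p$ scans is

$$
M^{(1+o(1))\frac{\log\log M}{2p}}\ \text{ in random order,}\qquad
M^{(1+o(1))(\log M)^{1/p}}\ \text{ in arbitrary order.}
$$

Thus a single scan in random order needs less memory than any fixed number of scans in arbitrary order. The separation is already present for databases of polynomial size: if $N\le M^d$, one scan needs memory $M^{\Theta(\log d)}$ in random order and $M^{\Theta(d)}$ in arbitrary order. On the other hand, no constant number of scans allows memory polynomial in $M$, and the right number is $\Theta(\log\log M)$. The lower bounds hold for all randomized algorithms, whether or not they count candidates. Our algorithms never give a wrong answer, although they may report failure with small probability.

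For exact mining in one scan, the only previous worst case bounds that we know come from storing the database or from counting all itemsets of size at most $\log M$. The closest earlier work is that of Campagna and Pagh [5]. They showed that these two methods are essentially optimal for one scan in arbitrary order and itemsets of a fixed size, which anticipates the case $p=1$ of our bound for arbitrary order. They also used random order to find similar pairs approximately. We know of no earlier lower bound in terms of the output size for several scans or for random order.

Several ideas that we use come from elsewhere. Recording an itemset through its difference from another underlies diffsets [23] and free sets [3]. Certifying an answer by its negative border is due to Toivonen [22]. The comparison of the two orders follows the study of selection by Munro and Paterson [18] and by Guha and McGregor [10]. Pointer jumping [19], with pointers hidden among random elements, was used for lower bounds on selection in [6, 7].

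The rest of the paper has six sections. Section 2 states the problem and the algorithm for arbitrary order. Section 3 gives the one-scan algorithm. Sections 4 and 5 refine it for several scans and for smaller databases. Section 6 proves the lower bounds, and Section 7 discusses what remains open.

## 2 Preliminaries

Let $\mathcal I$ be a set of $n\ge2$ items. *Itemsets* and *transactions* are subsets of $\mathcal I$, and a *database* is a list of transactions. We write $\mathrm{cnt}(X,\mathcal D)$ for the number of transactions of $\mathcal D$ that contain $X$, and $\mathrm{fr}(X,\mathcal D)=\mathrm{cnt}(X,\mathcal D)/|\mathcal D|$. The input database $\mathcal T$ has $N\ge2$ transactions, and $X$ is *frequent* if $\mathrm{fr}(X,\mathcal T)\ge\sigma$.

The *exact mining problem* is the following. We are given $n$, $N$, $\sigma$ and an integer $M\ge64$, with the promise that at most $M$ itemsets are frequent. We must output the frequent itemsets and their counts. These determine all association rules with their exact supports and confidences.

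A *$p$-scan algorithm* reads the list $p$ times from beginning to end and then computes its output from its memory. In *arbitrary order* it must work for every ordering of the list. In *random order* the transactions are arbitrary, but the list is permuted uniformly at random before the first scan. A scan in random order is on-line sampling without replacement, continued until the database is exhausted. We call an algorithm *$\delta$-reliable* if it satisfies two conditions.

(R1) For every database and every order, it either gives the correct output or reports failure.

(R2) If the promise holds and the order is random, it reports failure with probability at most $\delta$.

Our algorithms report failure whenever they would exceed their stated resources. We put $k=\lceil\log M\rceil$ and $h=\lceil\log N\rceil$, and we write $\mathrm{poly}$ for a fixed polynomial in $n$, $M$, $h$ and $\log(2/\delta)$. We often use the following fact: if a family of at most $M$ sets is closed under subsets, then its members have at most $\log M$ items.

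Figure 1 shows the folklore method of combining levels of Apriori, which we call CLAR, from *Combined Levels for Association Rules*.

```
Algorithm CLAR(σ, M, p)
1  c ← ⌈(log M)^(1/p)⌉;  G ← all itemsets with at most one item;
2  repeat p times
3     in one scan, count every union of c members of G (repetitions allowed);
4     G ← the unions found to be frequent;
5  end
6  output G with the counts;
```

Figure 1: Pseudo-code of algorithm CLAR.

**Theorem 2.1.** CLAR solves the exact mining problem in $p$ scans in arbitrary order with $O(\max\{n+1,M\}^{c}(n+h))$ bits, where $c=\lceil(\log M)^{1/p}\rceil$.

*Proof.* A frequent itemset with at most $c^{s+1}$ items is a union of $c$ frequent itemsets with at most $c^s$ items each. So after scan $s$ all frequent itemsets with at most $c^s$ items are known, and $c^p\ge\log M$. At all times $|G|\le\max\{n+1,M\}$. □

The only statistical tool that our algorithms need is the following.

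**Theorem 2.2.** (Hoeffding bound [13]) Suppose that a fraction $f$ of a finite population has some property. In a uniform sample of size $t$ drawn without replacement, the fraction with the property differs from $f$ by more than $\epsilon$ with probability at most $2\exp(-2\epsilon^2t)$.

## 3 The Exact Sampling Algorithm

We now present the one-scan algorithm, called ESAR from *Exact Sampling for Association Rules*, and prove its reliability and efficiency.

Its basic step is the procedure Split of Figure 2. Split receives a set $V$ of items with $2^{|V|}>M$, a sample $S$, and a tolerance $\epsilon$. It returns the family $\mathcal A$ of the subsets of $V$ that are most frequent in $S$. It also returns a family $\mathcal P$ of *groups*, which cover the itemsets that narrowly miss $\mathcal A$.

```
Procedure Split(V, S, ε)
1  θ ← the (M+1)-st largest value of fr(X,S) over X ⊆ V, with multiplicity;
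2  A ← {X ⊆ V : fr(X,S) > θ};
3  B ← the minimal subsets of V that are not in A;
4  P ← {Z ∪ Y : Z ∈ B, Y ⊆ V, |Y| ≤ 1, fr(Z ∪ Y, S) ≥ θ − 2ε};
5  while P has members U ≠ U' with U ∩ U' ∉ A do
6     replace U and U' by U ∪ U';
7  return (A, P);
```

Figure 2: Pseudo-code of procedure Split.

Lines 1 and 2 are carried out by best-first search. We visit $\emptyset$, and then repeatedly visit a most frequent unvisited one-item extension, within $V$, of a visited set. This lists the subsets of $V$ in order of non-increasing frequency, and we stop at visit $M+1$.

A *filter* is a pair $(U,\mathcal A)$ of an itemset and a family of at most $M$ itemsets. A transaction $r$ is an *exception* for this filter if

$$r\cap U\notin\mathcal A\quad\text{and}\quad U\not\subseteq r .$$

We write $\mathcal D[U,\mathcal A]$ for the list of exceptions in $\mathcal D$.

A *counter* for $X$ over $\mathcal D$ holds the vector
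$$\mathrm{ext}(X,\mathcal D)=\big(\mathrm{cnt}(X\cup Y,\mathcal D)\big)_{Y\subseteq\mathcal I,\ |Y|\le2}.$$
This is the sum, over the transactions containing $X$, of a 0/1 vector that depends only on the transaction. The entries with $|Y|=2$ are needed only in Section 5.

ESAR, shown in Figure 3, uses the parameters
$$
\epsilon=\frac1{10n^3M^2},\qquad b=\left\lceil\frac{4nMh+\ln(1/\delta)}{\epsilon^2}\right\rceil .
$$
It grows a tree in which each node $u$ has a *universe* $V_u\subseteq\mathcal I$ and receives a database $\mathcal D_u$. The root has $\mathcal I$ and $\mathcal T$. A node is *small* if $|V_u|<8k$. A small node keeps a table that holds, for each $R\subseteq V_u$, the sum of the vectors of its transactions $r$ with $r\cap V_u=R$. Any other node stores its first $b$ transactions and splits on them. Its child $w$ then receives $\mathcal D_w=\mathcal D_u[V_w,\mathcal A_u]$.

```
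Algorithm ESAR(σ, M, δ)
1  create a root with universe I;
2  for each transaction r of the scan do Insert(root, r);
3  F ← {∅};
4  while some X ∈ F has not been queried do
5     call Query(root, X) and add to F every frequent X ∪ {a};
6     if the query failed or |F| > M then report failure and stop;
7  output F with the counts;

Insert(u, r)
1  if u is small then add r to the table entry for r ∩ V_u;
2  else if u is split then Route(u, r);
3  else append r to S_u;
4     if |S_u| = b then
5        (A_u, P_u) ← Split(V_u, S_u, ε);  mark u as split;
6        create a child with universe U for each U ∈ P_u;
7        Route(u, r') for each r' in S_u, in order;

Route(u, r)
1  add r to the counter at u of each X ∈ A_u ∪ P_u with X ⊆ r;
2  Insert(w, r) for each child w such that r is an exception for (V_w, A_u);

Query(u, X)
1  if u is not split then compute the answer from the table or from S_u;
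2  else if X ∈ A_u then return the counter of X at u;
3  else if X ⊆ V_w for a child w then return (counter of V_w at u) + Query(w, X);
4  else fail;
```

Figure 3: Pseudo-code of algorithm ESAR.

Notice that $\sigma$ is not used until the scan is over. A node cannot know what threshold will apply to its own database, since that depends on transactions not yet read. It prepares instead for all thresholds that are consistent with the bound $M$.

**Theorem 3.1.** ESAR is $\delta$-reliable. It makes one scan, uses at most $\mathrm{poly}\cdot M^{\frac12\log\log n}$ bits, and performs $N\cdot(nM)^{O(1)}$ arithmetic operations.

The proof needs four lemmas. The first shows that merging groups creates few exceptions.

**Lemma 3.2.** For every tolerance $\epsilon>0$, the output of Split has the following properties.

1. The family $\mathcal A$ is closed under subsets and has at most $M$ members. There are at most $nM$ groups. No group is in $\mathcal A$, and the intersection of two distinct groups is in $\mathcal A$.
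2. If $X\subseteq V$, $X\notin\mathcal A$ and $\mathrm{fr}(X,S)\ge\theta-2\epsilon$, then $X$ lies in exactly one group.
3. $\sum_{U\in\mathcal P}|S[U,\mathcal A]|\le4n^3M^2\epsilon\,|S|$.

*Proof.* Either $\mathcal B=\{\emptyset\}$, or every member of $\mathcal B$ is a one-item extension of a member of $\mathcal A$. So $|\mathcal B|\le nM$. Every group contains a member of $\mathcal B$. When the loop ends, a set outside $\mathcal A$ lies in at most one group. Hence $|\mathcal P|\le|\mathcal B|$, and the rest of part 1 is immediate.

For part 2, choose $Z\in\mathcal B$ with $Z\subseteq X$. The set $Z$ and all sets $Z\cup\{a\}$ with $a\in X$ are created in line 4. Each of them ends inside a group. All these groups contain $Z$, so they coincide.

For part 3, define the *deficit* of $U\subseteq V$ as $\mathrm{def}(U)=\theta-\mathrm{fr}(U,S)$. It is non-negative outside $\mathcal A$. A transaction that contains $U$ or $U'$ contains $U\cap U'$, and so
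$$
\mathrm{def}(U\cup U')\le \mathrm{def}(U)+\mathrm{def}(U')-\mathrm{def}(U\cap U').
$$
We merge only when $\mathrm{def}(U\cap U')\ge0$, so merging never increases the total deficit. Line 4 creates at most $2n^2M$ sets, each of deficit at most $2\epsilon$. Thus every group has deficit at most $4n^2M\epsilon$.

An exception for $(U,\mathcal A)$ contains some $Z\in\mathcal B$ with $Z\subseteq U$, and it does not contain $U$. For a given pair $(Z,U)$, the fraction of such transactions in $S$ is $\mathrm{fr}(Z,S)-\mathrm{fr}(U,S)\le \mathrm{def}(U)$. There are at most $|\mathcal B|\le nM$ such pairs. □

We say that $X\subseteq V$ is *leading* in $(V,\mathcal D)$ if at most $M$ sets $Y\subseteq V$ satisfy $\mathrm{cnt}(Y,\mathcal D)\ge\mathrm{cnt}(X,\mathcal D)$. Under the promise, every frequent itemset is leading in $(\mathcal I,\mathcal T)$. The next lemma shows that this property passes to the exceptions.

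**Lemma 3.3.** Let $(\mathcal A,\mathcal P)$ be the output of $\mathrm{Split}(V,S,\epsilon)$, and let $\mathcal D$ be any database.

1. If $X\subseteq U\in\mathcal P$ and $X\notin\mathcal A$, then $\mathrm{ext}(X,\mathcal D)=\mathrm{ext}(U,\mathcal D)+\mathrm{ext}(X,\mathcal D[U,\mathcal A])$.
2. Suppose that the frequencies of every itemset in $S$ and in $\mathcal D$ differ by at most $\epsilon$. If $X\notin\mathcal A$ is leading in $(V,\mathcal D)$, then $X$ lies in a group $U$ and is leading in $(U,\mathcal D[U,\mathcal A])$.

*Proof.* Under the hypothesis of part 1, a transaction $r\supseteq X$ has $r\cap U\notin\mathcal A$, because $\mathcal A$ is closed under subsets. So $r$ either contains $U$ or is an exception, and not both. Every transaction that contains $U$ contains $X$. This proves part 1.

For part 2, at least $M+1$ subsets of $V$ have frequency at least $\theta$ in $S$, and hence at least $\theta-\epsilon$ in $\mathcal D$. Since $X$ is leading, $\mathrm{fr}(X,\mathcal D)>\theta-\epsilon$, and so $\mathrm{fr}(X,S)>\theta-2\epsilon$. By Lemma 3.2, $X$ lies in a group $U$. Put $\mathcal D'=\mathcal D[U,\mathcal A]$. Every $Y\subseteq U$ satisfies
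$$
\mathrm{cnt}(Y,\mathcal D)\ge\mathrm{cnt}(U,\mathcal D)+\mathrm{cnt}(Y,\mathcal D'),
$$
and equality holds for $Y=X$. Therefore $\mathrm{cnt}(Y,\mathcal D')\ge\mathrm{cnt}(X,\mathcal D')$ implies $\mathrm{cnt}(Y,\mathcal D)\ge\mathrm{cnt}(X,\mathcal D)$, which holds for at most $M$ sets $Y$. □

The filters in the tree depend on the transactions already read. We deal with this dependence by a union bound over all filters. A *derived list* is a list obtained from $\mathcal T$ by applying at most $h$ filters in succession. A *test* is a property of the form "$r$ contains $X$" or "$r$ is an exception for $(U,\mathcal A)$". We call the order *regular* if, for every derived list, every test and every run of $t\ge b$ consecutive transactions of that list, the fractions passing the test in the run and in the whole list differ by at most $\epsilon\sqrt{b/t}$.

**Lemma 3.4.** A random order is regular with probability at least $1-\delta$.

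*Proof.* There are at most $2^n(2^n+1)^M\le2^{3nM}$ filters. So there are at most $2^{3nMh+1}$ sequences of filters and $2^{3nM+1}$ tests, and a list has at most $2^{2h}$ runs. A fixed sequence of filters selects a fixed part of $\mathcal T$. A run at fixed positions of that part is a uniform sample from it without replacement. By Theorem 2.2, the probability of any violation is at most $2^{7nMh}\exp(-2\epsilon^2b)\le\delta$. □

The tree can have depth of order $\log N$ and large degrees. It is nevertheless small, because universes on different branches are almost disjoint. For real $v>4k$ put
$$
g(v)=\log\frac v{4k},\qquad\lambda(v)=\log g(v),\qquad
\Pi(v)=\Big(\frac v{4k}\Big)^{10}(4k)^{5(\lambda(v)+1)} .
$$
These functions are increasing. Moreover $\Pi(n)=(nM)^{O(1)}$ for $n\ge 8k$, since
$$\log(4k)\cdot\log\log n\le(\log 4k)^2+(\log\log n)^2=O(\log M+\log n).$$

**Lemma 3.5.** Let $u$ be a node with $|V_u|=v$, and let $8k\le x\le v$. The subtree rooted at $u$ has at most $\Pi(v)\,M^{(\lambda(v)-\lambda(x))/2}$ distinct universes of size at least $x$.

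*Proof.* We use induction on $v$. Put $v^*=2\sqrt{kv}$, so that $k<v^*<v$ and $g(v^*)=g(v)/2$. Call a node of the subtree, and its universe, *wide* if the universe has more than $v^*$ items.

First we count the wide universes. If neither of two nodes is an ancestor of the other, their universes lie in distinct groups of a common ancestor. By Lemma 3.2 they share at most $k$ items. Thus any two universes are nested or share at most $k$ items. If there were $m=\lceil\sqrt{v/k}\,\rceil$ inclusion-minimal wide universes, their union would have at least
$$mv^*-\binom m2k\ \ge\ \tfrac32m\sqrt{kv}\ >\ v$$
items. So there are at most $v$ minimal ones. The wide universes that contain a given minimal one form a chain. Hence there are at most $v^2$ wide universes.

The nodes with a given wide universe form a path. A child with the same universe as its parent has no sibling, by part 1 of Lemma 3.2. So only the last node of the path can have a child with a smaller universe. It follows that at most $v^2$ wide nodes have a child that is not wide.

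Next fix one such node, with family $\mathcal A$, and fix an integer $y$ with $x\le y\le v^*$. Let $c_y$ be the number of its groups of size $y$. We claim that
$$
c_y\le v(k+1)\,M^{(\lambda(v)-\lambda(y))/2}.\tag{1}
$$
If $\mathcal A$ is empty, there is at most one group. Otherwise we use Lubell's random chain argument [15]. Order the items of a group of size $y$ at random. Let $A$ be the longest prefix that belongs to $\mathcal A$, and let $a$ be the next item. Since $A\cup\{a\}\notin\mathcal A$, a given pair $(A,a)$ can arise from at most one group. For that group it arises with probability at most $1/\binom y{|A|}$. Summing all these probabilities gives
$$
c_y\le v\sum_{A\in\mathcal A}\binom y{|A|}^{-1}\le v\sum_{j=0}^k\frac{\min\{M,\binom vj\}}{\binom yj}.
$$
Put $\beta=g(y)/g(v)\in(0,1/2]$, so that $y/(4k)=(v/(4k))^\beta$. For $1\le j\le k$ we have $4k/j>e$, and therefore
$$
\Big(\frac{ev}j\Big)^\beta=\Big(\frac{4ek}j\Big)^\beta\frac y{4k}\le\frac yj .
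$$
This gives $\binom vj^\beta\le\binom yj$, which also holds for $j=0$. Since $\min\{M,\binom vj\}\le M^{1-\beta}\binom vj^\beta$, each term of the last sum is at most $M^{1-\beta}$. Finally, the function $\frac12\log(1/\beta)-(1-\beta)$ decreases on $(0,1/2]$ and vanishes at $1/2$. So $1-\beta\le\frac12\log(1/\beta)=(\lambda(v)-\lambda(y))/2$, which proves (1).

Every universe to be counted is either wide or occurs in the subtree of a child counted in (1). By the induction hypothesis, their number is at most
$$
v^2+v^2\cdot v\cdot v(k+1)\,\Pi(v^*)\,M^{(\lambda(v)-\lambda(x))/2}
\le v^5\,\Pi(v^*)\,M^{(\lambda(v)-\lambda(x))/2}.
$$
Here we used $k+2\le v$ and $\Pi(v^*)\ge1$. When $v^*<x$ only the first term is present, which starts the induction. Since $v^5\Pi(v^*)=\Pi(v)$, the lemma follows. □

*Proof of Theorem 3.1.* We begin with reliability. By part 1 of Lemma 3.3, a call $\mathrm{Query}(u,X)$ that does not fail returns $\mathrm{ext}(X,\mathcal D_u)$. Every frequent itemset is reached from $\emptyset$ by frequent one-item extensions. This proves (R1).

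Now assume that the promise holds and that the order is regular. Let $u$ be a split node of depth at most $h$. Then $\mathcal D_u$ is a derived list and $S_u$ is a run of it. By part 3 of Lemma 3.2, the children $w$ of $u$ satisfy
$$
\sum_w|\mathcal D_w|\le(4n^3M^2\epsilon+nM\epsilon)\,|\mathcal D_u|\le|\mathcal D_u|/2.\tag{2}
$$
A node needs $b\ge2$ transactions to split. By induction, all split nodes have depth less than $h$, and (2) holds for all of them. Part 2 of Lemma 3.3 also applies at every split node. So a frequent itemset is leading at each node that its query visits, and the query does not fail. Together with Lemma 3.4 and the resource bounds below, this proves (R2).

We turn to efficiency. If $n<8k$, the root is the only node. Otherwise apply Lemma 3.5 to the root with $x=8k$, where $\lambda(x)=0$. There are at most $\Pi(n)M^{\frac12\log\log n}$ universes of size at least $8k$. Each belongs to at most $h+1$ nodes, and each node has at most $nM$ children. A node stores at most $b$ transactions and $(n+1)M$ counters, or a table of at most $(2M)^8$ vectors. This gives the memory bound.

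By (2), there are at most $2N$ calls to Insert. A split costs $b\cdot(nM)^{O(1)}$ operations, which we charge to the $b$ insertions that caused it. The remaining work is $(nM)^{O(1)}$ per insertion, and $N\cdot(nM)^{O(1)}$ for the at most $M$ queries. □

## 4 First Refinement: Using Several Scans

Most branches of the tree are never visited by a query, but ESAR learns this only after the scan. With more scans we can grow the tree in stages and drop the useless branches after each stage. We call the resulting algorithm MultiESAR.

We may assume that $n\ge8k$. Define $n=x_0\ge x_1\ge\dots\ge x_p=8k$ by $\lambda(x_s)=(1-s/p)\lambda(n)$. A child created in scan $s$ is *postponed* if the size of its universe lies in $[8k,x_s)$. A postponed node ignores the transactions sent to it.

After each scan we run lines 3 to 6 of ESAR. A query that reaches a postponed node *wakes* that node and is abandoned, which does not count as a failure. In the next scan each woken node $w$ receives $\mathcal D_w$ through the filters of its ancestors, and grows its subtree. The ancestors do not update their counters again. The output is produced after scan $p$.

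**Theorem 4.1.** For every $p\ge1$, there is a $\delta$-reliable algorithm that makes at most $p$ scans and uses at most $\mathrm{poly}\cdot M^{(\log\log n)/(2p)}$ bits.

*Proof.* We run MultiESAR. We may assume $p\le\lceil\log\log n\rceil$, since the bound is already polynomial for that value. The tree built is part of the tree that ESAR builds on the same order. Condition (R1) holds as before, if an abandoned query after the last scan is reported as a failure. Assume now that the promise holds and that the order is regular.

We claim that, after any scan, if the query for a frequent itemset $X$ would stop at a postponed node $w$, then $w$ is woken. The query for a subset of $X$ follows the path to $w$ until it is answered from some family $\mathcal A_u$. So it either succeeds or reaches $w$. Let $Z$ be a minimal subset of $X$ whose query reaches $w$. All proper subsets of $Z$ are frequent and their queries succeed. Hence $Z$ enters $F$, is queried, and wakes $w$.

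By induction, after scan $s$ the query for any frequent itemset either succeeds or stops at a node postponed in scan $s$. Nothing is postponed in scan $p$, so the final output is complete.

For the memory, at most $M$ nodes start to grow subtrees in scan $s$, and their universes have at most $x_{s-1}$ items. By Lemma 3.5, each of these subtrees has at most $\Pi(n)M^{\lambda(n)/(2p)}$ universes of size at least $x_s$. Apart from the roots of the subtrees, only nodes with such universes split in scan $s$. The bound follows as in Theorem 3.1. □

## 5 Further Improvement for Smaller Databases: Algorithm AdaESAR

ESAR uses a fixed tolerance. As in algorithm ASAR of [8], we can let the tolerance shrink as transactions accumulate. A node that receives $t$ transactions then passes only $O(\sqrt{bt})$ of them to a child, and the tree becomes very shallow. We call this version AdaESAR. It has an integer parameter $\ell$ with $1\le\ell\le h$.

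Small nodes work as before. Other nodes at depth $\ell$ store everything they receive. Every remaining node $u$ divides the transactions it receives into *phases*. Phase $j\ge0$ has $2^jb$ transactions, except that the last phase may be shorter. Phase 0 is stored. At the start of phase $j\ge1$ the node runs
$$\mathrm{Split}(V_u,S,\epsilon_j),\qquad \epsilon_j=2\epsilon\,2^{-(j-1)/2},$$
where $S$ consists of the transactions of phase $j-1$. It creates counters and children that serve phase $j$ only, together with a counter for $\emptyset$. A query to the node is the sum of the queries to its phases.

For $j\ge2$ the sample $S$ has not been stored, so Split is carried out by querying phase $j-1$. The best-first search stops at visit $M+1$ or at the first failed query. We take $\theta$ to be the frequency of the last set visited, which is known from an earlier query. The counters of $\emptyset$ and of the members of $\mathcal A$ then give all frequencies needed in line 4.

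The leading sets of $(V_u,S)$ are exactly those whose frequency exceeds the $(M+1)$-st largest value. Thus Split is executed correctly if the queries for these sets succeed. In all cases $\mathcal A$ is closed under subsets.

**Theorem 5.1.** AdaESAR is $\delta$-reliable, makes one scan, and uses at most $\mathrm{poly}\cdot(nMh)^\ell N^{2^{-\ell}}$ bits.

*Proof.* Part 1 of Lemma 3.3 uses only that $\mathcal A$ is closed under subsets, so (R1) holds. Assume that the promise holds and that the order is regular.

Let $\mathcal D_u$ denote the derived list obtained from all of $\mathcal T$ by the filters on the path to $u$. For an interval $J$ of positions of the scan, let $\mathcal D_u|J$ be its part in $J$. Each phase of $u$ occupies an interval, and the children of that phase receive transactions only in that interval. We prove the following claim for a finished phase, assuming that the splits made so far were executed correctly.

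*Claim.* Suppose that $J$ contains the interval of phase $j\ge1$ of $u$, and that $\mathcal D_u|J$ has at least $2^{j-1}b$ transactions. If $X$ is leading in $(V_u,\mathcal D_u|J)$, then the query for $X$ to this phase succeeds.

We argue by induction from the bottom of the tree. Both phase $j-1$ and $\mathcal D_u|J$ are runs of $\mathcal D_u$ of length at least $2^{j-1}b$. By regularity their frequencies differ by at most $\epsilon_j$. By Lemma 3.3, either $X\in\mathcal A$, or $X$ is leading in $(V_w,\mathcal D_w|J)$ for a child $w$ of the phase. Tables and stored transactions of $w$ always answer. For a phase $j'\ge1$ of $w$, the interval $J$ contains both that phase and the complete phase $j'-1$, so the induction hypothesis applies. This proves the claim.

Taking $J$ to be the interval of a complete phase shows that the next split is executed correctly. So all splits are, by induction over time. Taking $J$ to be the whole scan shows that the final queries succeed.

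It remains to bound the memory. Let $t_u$ be the number of transactions that $u$ receives, and let $w$ be a child of its phase $j$. Phases $j-1$ and $j$ together form a run of length between $2^{j-1}b$ and $3\cdot2^{j-1}b$. By Lemma 3.2 and regularity, the fraction of exceptions for $w$ in this run is at most $(4n^3M^2+1)\epsilon_j\le2^{-(j-1)/2}$. Hence $t_w\le3b\,2^{(j-1)/2}\le3\sqrt{bt_u}$, that is,
$$\frac{t_w}{9b}\le\sqrt{\frac{t_u}{9b}}.$$
A node at depth $\ell$ therefore receives at most $9bN^{2^{-\ell}}$ transactions. Every node has at most $nMh$ children, and the theorem follows. □

## 6 The Tightness of the Bounds

In this section we show that the exponents obtained above cannot be improved. Table 1 summarizes the results.

| | Arbitrary order | Random order |
|---|---|---|
| Memory for $p$ scans, $p$ fixed | $M^{(1+o(1))(\log M)^{1/p}}$ | $M^{(1+o(1))(\log\log M)/(2p)}$ |
| Memory for one scan when $N\le M^d$, for $d_0\le d\le\log M$ | $M^{\Theta(d)}$ | $M^{\Theta(\log d)}$ |
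| Scans for memory $M^{O(1)}$ | $\Theta(\log\log M)$ | $\Theta(\log\log M)$ |

Table 1: Optimal resources for exact mining, where $d_0$ is a constant depending on $\sigma$.

**Theorem 6.1.** Fix $0<\sigma<1$. Consider databases with at most $M$ items, at most $M$ frequent itemsets and at most $2^M$ transactions. As $M\to\infty$, the resources in Table 1 are necessary and sufficient to solve the exact mining problem with probability at least $2/3$. They are necessary even if the counts need not be output.

The proof is completed in Section 6.5. Throughout, $\sigma$ is fixed, $M$ is sufficiently large, and $\kappa=\lfloor\log M-\log\log M\rfloor$. Thus $M/(2\log M)\le2^\kappa\le M/\log M$.

### 6.1 Description of the Hard Databases

Consider a tree whose nodes at depths $0,\dots,L-1$ have $D\ge2$ children, and whose nodes at depth $L$ have two children, which are leaves. Attach an itemset $V_y$ to each node $y$, so that the set of a child is contained in the set of its parent. An itemset is *shared at $y$* if it is contained both in $V_y$ and in the set of a sibling of $y$. We call the tree a *scaffold* if every leaf set has exactly $\kappa$ items and every shared itemset has fewer than $\kappa$ items. Distinct leaves then have distinct sets.

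We build scaffolds from the usual Reed–Solomon packing. Let $q$ be a power of two and let $0\le j<a\le q$. The graphs of the polynomials of degree at most $j$ over $\mathbb F_q$, restricted to $a$ points, show that
$$
\text{a set of } aq \text{ items has } q^{j+1} \text{ subsets of size } a \text{ that pairwise share at most } j \text{ items.}\tag{3}
$$

Let each internal node *point* to one of its children. The pointers determine a path $z_0,z_1,\dots,z_{L+1}$ from the root to a leaf, which we call the *target*. We turn the pointers into a database as follows. Each node $y$ at depth $i\ge1$ contributes $W_i\ge0$ *base copies* of the transaction $V_y$. If its parent points to it, it also contributes $\Delta_i$ *extra copies*.

Let $D_i$ be the number of children of a node at depth $i-1$. Let $R_i$ be the number of transactions contributed by the proper descendants of a node at depth $i$. We choose $\Delta_i$ from the bottom up:
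$$
R_{L+1}=0,\qquad\Delta_i=D_iR_i+1,\qquad R_{i-1}=D_i(W_i+R_i)+\Delta_i .
$$
The numbers $W_i$ are specified later.

Put $\tau=\sum_{i=1}^{L+1}(W_i+\Delta_i)$, so that $1\le\tau\le R_0$, and put $N=\lceil R_0/\min\{\sigma,1-\sigma\}\rceil$. We add $\lceil\sigma N\rceil-\tau$ copies of $\mathcal I$, and then enough empty transactions to make the total $N$. Both numbers are non-negative and independent of the pointers. A nonempty itemset is now frequent exactly when at least $\tau$ transactions from the tree contain it.

**Lemma 6.2.** The set of the target is the only frequent itemset with $\kappa$ items. Every frequent itemset is contained in the set of the target, or is shared at some $z_i$, or is shared at a sibling of some $z_i$. If all $W_i$ are zero, one of the first two cases holds.

*Proof.* The set of the target lies in the $\tau$ transactions contributed by the path, so it is frequent. Let $X$ be an itemset that is not contained in it and is not shared at any node of the path. Let $i\ge1$ be least with $X\not\subseteq V_{z_i}$. For $j<i$, the itemset $X$ is not contained in the set of any sibling of $z_j$, nor in those of its descendants. Suppose that $X$ is contained in the sets of exactly $c$ siblings of $z_i$. The number of transactions from the tree that contain $X$ is at most
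$$\sum_{1\le j<i}(W_j+\Delta_j)+cW_i+D_iR_i .$$
This is less than $\tau$ if $c\le1$ or $W_i=0$. If $c\ge2$, then $X$ is shared at a sibling of $z_i$. Uniqueness follows because shared itemsets have fewer than $\kappa$ items. □

### 6.2 The Cost of Finding the Target

Let $L=pm$, and choose all pointers independently and uniformly. There are $p+1$ players. For $0\le t<p$, player $P_t$ holds the pointers at depths $tm,\dots,tm+m-1$. Player $P_p$ holds those at depth $L$. In each of $p$ rounds the players write $\mu$ bits each on a blackboard, in the order $P_p,\dots,P_0$. They may share random coins. The next lemma is a form of the standard pointer jumping bound (see [19, 6]), and we include a proof of the version that we need.

**Lemma 6.3.** If the target can be computed from the blackboard and the coins with probability at least $3/5$, then $\mu\ge D^m/(100\,p(p+1)4^p)$.

*Proof.* Fix the coins so that the success probability does not decrease. Let $T=p(p+1)\mu$ be the total number of bits written. Put $y_t=z_{tm}$ for $t\le p$, and $y_{p+1}=z_{L+1}$.

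For a node $y$ at depth $tm$, let $\phi(y)$ be the node reached from $y$ by following the pointers of $P_t$. We call its possible values the *successors* of $y$. There are $D^m$ successors if $t<p$, and two if $t=p$. The values $\phi(y)$ are independent and uniform, and $y_{t+1}=\phi(y_t)$.

Let $G_t$ be the blackboard up to and including the message of $P_t$ in round $t$, with $G_0$ empty. Let $y'$ be a freshly chosen uniform successor of $y_t$. Let $\eta_t$ be the total variation distance between $(G_t,y_t,y_{t+1})$ and $(G_t,y_t,y')$. Clearly $\eta_0=0$.

Let $O_t$ denote the inputs of all players other than $P_t$. Conditioned on $G_t$, the inputs of the players are still independent, and $y_t$ is a function of $O_t$. So $y_{t+1}$ and $O_t$ are independent given $(G_t,y_t)$. Consequently,
$$
(G_t,O_t,y_{t+1})\ \text{ is at distance }\eta_t\text{ from }\ (G_t,O_t,y').\tag{4}
$$

Suppose that $t<p$. Player $P_t$ is silent between the end of $G_t$ and the end of $G_{t+1}$. So $(G_t,O_t)$ determines $G_{t+1}$, and it also determines $\phi$ on the successors of $y_t$. By (4), $(G_{t+1},y_{t+1},y_{t+2})$ is within distance $\eta_t$ of $(G_{t+1},y',\phi(y'))$.

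Given $y_t$, the values of $\phi$ on its $D^m$ successors are independent. Their mutual informations with $G_{t+1}$ therefore add up to at most $T$, and so $I(\phi(y');G_{t+1}\mid y')\le T/D^m$. By Pinsker's inequality, replacing $\phi(y')$ by a fresh uniform successor of $y'$ changes the distribution by at most $\sqrt{T/D^m}$. Changing $y'$ back to $y_{t+1}$ costs at most another $\eta_t$. Thus
$$\eta_{t+1}\le2\eta_t+\sqrt{T/D^m},\qquad\text{and so}\qquad\eta_p\le2^p\sqrt{T/D^m}.$$

Player $P_p$ is silent after $G_p$, so the output is a function of $(G_p,O_p)$. By (4), it equals $y_{p+1}$ with probability at most $1/2+\eta_p$. Hence $\eta_p\ge1/10$, which gives the bound. □

### 6.3 Arbitrary Order

**Theorem 6.4.** For fixed $p$ there is $D_{\max}=M^{(1-o(1))(\log M)^{1/p}}$ such that the following holds for every integer $D$ with $2\le D\le D_{\max}$. A $p$-scan algorithm that finds the frequent itemsets in arbitrary order with probability at least $2/3$ needs $\Omega(D)$ bits on some database with $M$ items, at most $M$ frequent itemsets and $O(D^p)$ transactions.

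*Proof.* Put $L=p$ and $c=\lfloor\kappa^{1/p}\rfloor$. The sets at depth $i<p$ have $v_i=2^{c^{p-i}}$ items, so that $v_0\le M$. The sets at depth $p$ have $\kappa+1$ items, and their two children are distinct subsets of size $\kappa$.

For the children of a node at depth $i\le p-2$, use (3) with
$$a=v_{i+1},\qquad q=v_{i+1}^{\,c-1},\qquad j=\lfloor\kappa/\log v_{i+1}\rfloor.$$
This gives more than $2^{\kappa(c-1)}$ sets. At most $a^j+1\le2^{\kappa+1}$ itemsets are shared at each of them.

For the children of a node at depth $p-1$, use (3) with
$$a=\kappa+1,\qquad q=2^{c-\lceil\log(\kappa+1)\rceil},\qquad j=\kappa-1.$$
This gives $D_{\max}=q^\kappa$ sets, and again at most $2^{\kappa+1}$ itemsets are shared at each. In both cases $j<a\le q$ and $j<\kappa$ for large $M$. Keeping $D$ children at each node of depth less than $p$, we obtain a scaffold.

Take all $W_i=0$. By Lemma 6.2 there are at most $(p+2)2^{\kappa+1}\le M$ frequent itemsets. Also $R_0\le(3D)^p$, so $N=O(D^p)$. List the padding first, and then the transactions determined by $P_p,\dots,P_0$, with $m=1$. The players simulate one scan per round by writing the memory of the algorithm on the blackboard. The output reveals the target, and Lemma 6.3 applies. □

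### 6.4 Random Order

In random order the players cannot choose when their transactions appear. We hide the extra copies in the sampling noise of the base copies, so that the algorithm cannot tell that they were placed deliberately.

**Theorem 6.5.** Let $n\le M$, and let $p,m\ge1$ be integers with
$$L=pm\le\lfloor\log\log n\rfloor-\lceil\log\log\log M\rceil .$$
A $p$-scan algorithm that finds the frequent itemsets in random order with probability at least $2/3$ needs at least
$$\frac1{(\log M)^3}\left(\frac M{2\log M}\right)^{m/2}$$
bits on some database with $n$ items, at most $M$ frequent itemsets and $M^{O(L2^L)}$ transactions.

*Proof.* We first build the scaffold. Put $v_0=2^{2^{\lfloor\log\log n\rfloor}}\le n$ and $v_{i+1}=\sqrt{v_i}$. The bound on $L$ gives $v_L\ge\log M\ge\kappa+1$. The sets at depth $i\le L$ have $v_i$ items. For the children of a node at depth $i<L$, use (3) with
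$$a=q=v_{i+1},\qquad j=\lfloor\kappa/\log v_i\rfloor<\kappa.$$
This gives $v_i^{(j+1)/2}>2^{\kappa/2}$ sets, of which we keep $D=\lceil2^{\kappa/2}\rceil$. The children of a node at depth $L$ are two distinct subsets of size $\kappa$.

An itemset shared at a child of a node at depth $i<L$ consists of at most $j$ of the $v_i$ items of that node. So at most $v_i^j+1\le2^\kappa+1$ itemsets are shared at all its children together. An itemset shared at the target or at its sibling is contained in the set of the target. By Lemma 6.2, there are at most $L(2^\kappa+1)+2^\kappa\le M$ frequent itemsets.

Let $K\le4D^L$ be the number of nodes, and choose
$$W_i=1600\,pK^2\Delta_i^2 .$$
Then $R_{i-1}+1\le K^{O(1)}(R_i+1)^2$. Hence $N=K^{O(2^L)}=M^{O(L2^L)}$.

We now describe the simulation. A random order is obtained by giving each transaction an independent uniform time in $[0,1]$ and sorting by time. Divide $[0,1]$, from left to right, into intervals $J_p,\dots,J_0$ of length $\alpha=1/(p+1)$. The players give uniform times to the base copies and to the padding, using their shared coins. Player $P_t$ gives uniform times *in $J_t$* to the extra copies determined by its pointers. Then $P_t$ knows all transactions in $J_t$, and the players can simulate one scan per round.

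Fix the pointers, and compare this order with a random one. Consider a node at depth $i$ that is pointed to by $P_t$, and the multiset of the $W_i+\Delta_i$ times of its copies. In both experiments, given the number of times in $J_t$, the times inside and outside $J_t$ are independent and uniform there. That number is distributed as $B+\Delta_i$ in the simulation and as $B+B'$ in a random order. Here $B$ and $B'$ are independent binomial variables with parameters $(W_i,\alpha)$ and $(\Delta_i,\alpha)$.

The distribution of $B$ is unimodal, so the total variation distance between $B$ and $B+1$ is $\max_s\Pr\{B=s\}$. By the standard bound for binomial probabilities, this is at most
$$\big(W_i\alpha(1-\alpha)\big)^{-1/2}\le\sqrt{4p/W_i}.$$
Since $0\le B'\le\Delta_i$, the two experiments for this node are at distance at most $\Delta_i\sqrt{4p/W_i}=1/(20K)$. Different nodes are independent, so the two orders are at distance at most $1/20$.

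The players therefore find the target with probability at least $2/3-1/20>3/5$. The theorem follows from Lemma 6.3, because $D^2\ge M/(2\log M)$ and $100\,p(p+1)4^p\le(\log M)^3$. □

### 6.5 Comparison of the Bounds

*Proof of Theorem 6.1.* Take $\delta=1/3$. Since $n\le M$ and $h\le M$, the factor $\mathrm{poly}$ is $M^{O(1)}$. The hard databases above have $M^{O(\log M)}\le2^M$ transactions.

For the first row, the upper bounds are Theorems 2.1 and 4.1. The lower bounds are Theorem 6.4 with $D=D_{\max}$, and Theorem 6.5 with $n=M$ and the largest admissible $m$, which is $(1-o(1))(\log\log M)/p$.

For the second row in arbitrary order, storing the database takes at most $M^{d+1}$ bits. Theorem 6.4 with $p=1$ and $D=\lfloor M^{d/2}\rfloor$ gives the lower bound. In random order, Theorem 5.1 with $\ell=\min\{h,\lceil\log d\rceil\}$ gives $M^{O(\log d)}$ bits. For the lower bound, use Theorem 6.5 with $n=M$, $p=1$ and $m=\lfloor\frac12\log d\rfloor$. Its databases have $M^{O(\sqrt d\log d)}$ transactions, which is at most $M^d$ when $d\ge d_0$.

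For the third row, CLAR with $p=\lceil\log\log M\rceil$ has $c=2$ and uses $M^{O(1)}$ bits. Conversely, suppose that $M^C$ bits suffice for $p$ scans in random order. Theorem 6.5 shows that every admissible $m$ is at most $2C+1$, and so $p=\Omega(\log\log M)$. An algorithm for arbitrary order also works in random order, so the same bound applies to it. □

## 7 Conclusions

We have shown that on-line sampling can be combined with Apriori so that one scan gives all association rules exactly, with no lowered support threshold and no verification scan. The memory depends only polylogarithmically on the size of the database, and the running time is linear in that size and polynomial in $n$ and $M$. For every fixed number of scans we have determined the exponent of the optimal memory to first order, both in random and in arbitrary order. Random order reduces this exponent exponentially, but it does not make it constant.

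Our results concern asymptotic exponents. The polynomial factors are large, we have not tried to optimize them, and we have made no experiments. Much of this cost comes from the worst case bounds in Lemmas 3.2 and 3.4, so a practical version should choose its tolerance from the deficits that it observes. Two theoretical questions also remain. The first is the optimal exponent as a joint function of $N$, $M$ and $p$. The second is whether similar bounds hold when $M$ counts only the closed frequent itemsets.

## References

[1] R. Agrawal, T. Imieliński, and A. Swami. Mining association rules between sets of items in large databases. In *Proc. SIGMOD*, 1993.

[2] R. Agrawal and R. Srikant. Fast algorithms for mining association rules in large databases. In *Proc. VLDB*, 1994.

[3] J.-F. Boulicaut, A. Bykowski, and C. Rigotti. Free-sets: a condensed representation of Boolean data for the approximation of frequency queries. *Data Mining and Knowledge Discovery*, 7(1), 2003.

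[4] S. Brin, R. Motwani, J. D. Ullman, and S. Tsur. Dynamic itemset counting and implication rules for market basket data. In *Proc. SIGMOD*, 1997.

[5] A. Campagna and R. Pagh. On finding similar items in a stream of transactions. arXiv:1010.2371, 2010.

[6] A. Chakrabarti, G. Cormode, and A. McGregor. Robust lower bounds for communication and stream computation. In *Proc. STOC*, 2008.

[7] A. Chakrabarti, T. S. Jayram, and M. Pătraşcu. Tight lower bounds for selection in randomly ordered streams. In *Proc. SODA*, 2008.

[8] C. Domingo, R. Gavaldà, and O. Watanabe. On-line sampling methods for discovering association rules. Manuscript, December 1998.

[9] F. Geerts, B. Goethals, and J. Van den Bussche. A tight upper bound on the number of candidate patterns. In *Proc. ICDM*, 2001. arXiv:cs/0112007.

[10] S. Guha and A. McGregor. Stream order and order statistics: quantile estimation in random-order streams. *SIAM Journal on Computing*, 38(5), 2009.

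[11] J. Han, J. Pei, and Y. Yin. Mining frequent patterns without candidate generation. In *Proc. SIGMOD*, 2000.

[12] C. Hidber. Online association rule mining. In *Proc. SIGMOD*, 1999.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[14] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. In *Proc. PODS*, 2016. arXiv:1407.3740.

[15] D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1, 1966.

[16] G. S. Manku and R. Motwani. Approximate frequency counts over data streams. In *Proc. VLDB*, 2002.

[17] H. Mannila, H. Toivonen, and A. I. Verkamo. Efficient algorithms for discovering association rules. In *Proc. KDD Workshop*, 1994.

[18] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 12, 1980.

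[19] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 1993.

[20] M. Riondato and E. Upfal. Mining frequent itemsets through progressive sampling with Rademacher averages. In *Proc. KDD*, 2015.

[21] A. Savasere, E. Omiecinski, and S. Navathe. An efficient algorithm for mining association rules in large databases. In *Proc. VLDB*, 1995.

[22] H. Toivonen. Sampling large databases for association rules. In *Proc. VLDB*, 1996.

[23] M. J. Zaki and K. Gouda. Fast vertical mining using diffsets. In *Proc. KDD*, 2003.
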